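\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb R}
\newcommand{\sX}{\mathsf X}
\newcommand{\cE}{\mathcal E}
\newcommand{\Ex}{\mathbf E}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE Variational Principles for Mirror Descent\\ with Momentum and Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tzen, Raj, Raginsky, and Bach showed that mirror descent is an optimal stabilizing feedback for a cost of Brezis--Ekeland type, with a Bregman divergence as the value function, and asked for a similar interpretation of the heavy-ball method. We prove a single infinite-horizon principle that covers mirror descent, the heavy ball with any positive friction, Nesterov's flow with damping parameter $\alpha>3$, and the mirror versions of the last two. Without momentum, it gives their theorem with no stabilization requirement on the competing controls. It also admits minimizers on the boundary of a constraint set. For a smooth Legendre potential that is finite on a compact set, we show that the principle holds for every objective if and only if the set is a polytope. Finally, we show that mirror Langevin dynamics and, for strongly convex objectives, underdamped Langevin dynamics minimize the long-run average of the same cost.
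\end{abstract}

\section{Introduction}

Several standard methods for minimizing a convex function $f$ are modeled in continuous time by the system
\begin{align}\label{eq:flow}
\begin{split}
\dot x(t)&=-\nabla f(y(t)),\\
m(t)\dot y(t)+y(t)&=\nabla\varphi^*(x(t)).
\end{split}
\end{align}
Here $\varphi^*$ is the conjugate of a convex potential $\varphi$, and
\begin{align*}
m(t)=m_0+\theta t,\qquad m_0\ge0,\quad 0\le\theta<1,
\end{align*}
is a \textit{mass}. Zero mass gives mirror descent \cite{NY}. For $\varphi=\frac12|\cdot|^2$, a constant mass gives Polyak's heavy ball $m_0\ddot y+\dot y+\nabla f(y)=0$ \cite{Polyak}. For the same potential and $m(t)=\theta t$, the substitution $t=\theta\tau^2/4$ gives Nesterov's flow \cite{SBC},
\begin{align}\label{eq:nesterov}
y''+\frac{\alpha}{\tau}y'+\nabla f(y)=0,\qquad \alpha=1+\frac2\theta>3,
\end{align}
while other potentials give accelerated mirror descent \cite{KBB}. We ask what the trajectories of \eqref{eq:flow} minimize.

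For zero mass, Tzen, Raj, Raginsky, and Bach \cite[Thm.~1]{TRRB} gave an answer based on the principle of Brezis and Ekeland \cite{BE}. They take $f$ and $\varphi$ to be smooth, strictly convex, and superlinear on $\R^n$. Among the controls that steer $\dot x=u$ to $\nabla\varphi(\bar y)$, where $\bar y$ minimizes $f$, mirror descent then minimizes
\begin{align}\label{eq:oldcost}
\int_0^\infty\{f(\nabla\varphi^*(x))+f^*(-u)+\ip u{\bar y}\}\dif t,
\end{align}
and the minimum is a Bregman divergence. They also treat mirror Langevin dynamics on a finite horizon with a terminal cost, and they propose the heavy ball as a problem for future work. Pan, Li, and Zhu have since carried the principle over to games \cite{PLZ1,PLZ2}.

The known principles for positive mass are of a different kind. Accelerated flows are stationary points of the Bregman action \cite{WWJ}, but need not minimize it, even locally \cite{ZOD,MW}. Buliga and de Saxc\'e \cite{BdS} give a Brezis--Ekeland principle for dissipative Hamiltonian systems on a finite time interval. Chen, Liu, and Xu \cite{CLX} show that a Euclidean Nesterov-type flow with Hessian damping is optimal for a finite-horizon tracking problem whose terminal cost is the Lyapunov function.

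\subsection{Brief summary of contributions}

Theorem~\ref{thm:main} extends the result of \cite{TRRB} to the whole family \eqref{eq:flow}. The running cost is nonnegative, the horizon is infinite, and there is no terminal cost. No relation between the mass and the curvature of $f$ is needed. For strictly convex $f$, the solutions of \eqref{eq:flow} are exactly the global minimizers. The value is the Bregman divergence plus $m_0$ times the initial objective gap, so Nesterov's flow and mirror descent have the same value function. At zero mass the cost is \eqref{eq:oldcost}, and we obtain optimality among \textit{all} controls, stabilizing or not, without strict convexity or superlinearity of $f$.

The theorem also covers constrained problems in which $\bar y$ lies on the boundary and $\nabla\varphi(\bar y)$ does not exist. Remark~1 of \cite{TRRB} suggests that constraints require only an adaptation of the proof. Theorem~\ref{thm:polytope} shows that the outcome depends on the constraint set. On a polytope the principle always holds. On any other convex body, for every smooth Legendre potential that is finite on the body, there is an objective for which mirror descent is not optimal.

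Theorem~\ref{thm:stoch} extends the stochastic principle of \cite{TRRB} to constant mass, and then removes the finite horizon and the terminal cost.

In both settings a short Fenchel--Young computation leaves a term at the final time. The main work is to show that a competing control cannot profit from this term. Theorem~\ref{thm:polytope} shows that, without suitable hypotheses, it can.

\section{The deterministic problem}

\subsection{Some preliminaries}

Let $\varphi:\R^n\to(-\infty,\infty]$ be closed and convex, with $\varphi^*$ finite and $C^1$ on $\R^n$. Let $\sX$ be the closure of its domain. The objective $f:\R^n\to\R$ is convex and $C^1$, it has exactly one minimizer $\bar y$ on $\sX$, and $\varphi(\bar y)<\infty$. Define
\begin{align*}
V(x)&:=\varphi^*(x)+\varphi(\bar y)-\ip x{\bar y},\\
G(w,u)&:=f(w)+f^*(-u)+\ip uw.
\end{align*}
Both functions are nonnegative by the Fenchel--Young inequality. Moreover, $\inf V=0$, and $G(w,u)=0$ iff $u=-\nabla f(w)$. If $\varphi$ is of Legendre type \cite[\S26]{Rock} and $z=\nabla\varphi^*(x)$, then $V(x)$ is the Bregman divergence
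\begin{align*}
D_\varphi(\bar y,z)=\varphi(\bar y)-\varphi(z)-\ip{\nabla\varphi(z)}{\bar y-z}.
\end{align*}

Our main theorem needs \textit{either one} of two conditions.
\begin{itemize}
\item[(C)] For some $r>0$, $\varphi$ is bounded above on the set of points $\bar y+r(v-\bar y)/|v-\bar y|$ with $v\in\sX\setminus\{\bar y\}$.
\item[(S)] For some $\lambda,r>0$, we have $f(\bar y-\lambda(v-\bar y))\le f(v)$ for all $v\in\sX$ with $|v-\bar y|\le r$.
\end{itemize}
Condition (C) holds if $\bar y$ is in the relative interior of $\sX$, hence always in the setting of \cite{TRRB}. It also holds if $\sX$ is a polyhedron on which $\varphi$ is finite. Indeed, a polyhedron agrees with its tangent cone near $\bar y$, and a convex function on a polytope is bounded above by its values at the vertices.

Condition (S) places no restriction on the potential. Since $\ip{\nabla f(\bar y)}{v-\bar y}\ge0$ on $\sX$, it holds with $\lambda=1$ for linear and quadratic $f$. For the same reason it holds with a small $\lambda$ if, near $\bar y$, the gradient of $f$ is Lipschitz and $f(v)-f(\bar y)\ge c|v-\bar y|^2$ on $\sX$ for some $c>0$.

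In all proofs we translate the primal variables and add constants so that
\begin{align*}
\bar y=0,\qquad f(0)=\varphi(0)=0.
\end{align*}
Then $V=\varphi^*$, $f^*\ge0$, and $f\ge0$ on $\sX$. The letter $C$ denotes constants that may change from line to line. For every $\delta>0$,
\begin{align}\label{eq:coercive}
|u|\le C+f^*(-u),\qquad |v|\le\delta+C_\delta f(v)
\end{align}
for all $u\in\R^n$ and $v\in\sX$. The first bound holds because $f$ is bounded on the unit ball. The second follows by convexity from the positivity of $f$ on the compact set $\sX\cap\{|v|=\delta\}$. We also use the following consequence of dominated convergence:
\begin{align}\label{eq:kron}
a\in L^1(0,\infty)\ \Longrightarrow\ \int_0^T(1+t)|a(t)|\dif t=o(T).
\end{align}

\subsection{An infinite-horizon optimal control problem}

Fix $x_0\in\R^n$ and $y_0\in\sX$, and consider the system
\begin{align*}
\dot x(t)=u(t),\quad x(0)=x_0,\qquad z(t):=\nabla\varphi^*(x(t)).
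\end{align*}
An \textit{admissible control} is a pair of locally bounded measurable maps $u:[0,\infty)\to\R^n$ and $y:[0,\infty)\to\sX$ with the following properties.
\begin{itemize}
\item[(A1)] $u(t)=-\nabla f(y(t))$ whenever $m(t)>0$.
\item[(A2)] $p:=my$ is locally absolutely continuous, $p(0)=m_0y_0$, and
\begin{align*}
w(t):=\frac{z(t)-\dot p(t)}{1-\theta}\in\sX\quad\text{for a.e. }t.
\end{align*}
\item[(A3)] $\int_0^Tm(t)\{f(y(t))-f(\bar y)\}\dif t=o(T)$ as $T\to\infty$.
\end{itemize}
We minimize $J:=\int_0^\infty q(w(t),u(t))\dif t$, where
\begin{align}\label{eq:cost}
q(w,u):={}&(1-\theta)\{f(w)-f(\bar y)\}\nonumber\\
&+\{f^*(-u)+\ip u{\bar y}+f(\bar y)\}.
\end{align}
Both terms in braces are nonnegative.

If $m\equiv0$, then (A1)--(A3) hold for every $u$, the curve $y$ plays no role, $w=z$, and $J$ is \eqref{eq:oldcost}. If $m\not\equiv0$ and $\sX=\R^n$, every locally absolutely continuous curve $y$ that starts at $y_0$ and satisfies (A3) defines a competitor. For constant mass, (A3) holds whenever $y(t)\to\bar y$.

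When $\nabla f$ is a bijection, as in \cite{TRRB}, we have $p=m\nabla f^*(-u)$, so $J$ is a functional of $u$ alone. The mass thus enters through the rate of change of the control.

\begin{remark}{\em
One might instead generate $y$ by the second equation of \eqref{eq:flow}, with constant $m>0$, leave $u$ free, and seek a cost $\ell(x,y)+h(u)$ with $h(u)>h(0)$ for $u\ne0$. This meets the classical relative-degree obstruction of inverse optimal control \cite{Kalman}. Suppose that a $C^1$ function $U\ge0$ solves the Bellman equation, with the minimum attained at $u_y=-\nabla f(y)$. Comparison with $u=0$ gives $\ip{\nabla_xU(x,y)}{u_y}\le h(0)-h(u_y)$ for all $x$. If $u_y\neq0$, then $U(x+su_y,y)\to-\infty$ as $s\to\infty$, which is impossible.}
\end{remark}

\subsection{The main result}

Along an admissible control, define the energy
\begin{align*}
\cE(t):=V(x(t))+m(t)\{f(y(t))-f(\bar y)\}.
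\end{align*}
This is the usual Lyapunov function for \eqref{eq:flow} \cite{SBC,KBB}. The first lemma extends the computation in \cite[Lemma~1]{TRRB} and is an identity of the type used in \cite{BdS}. It treats $y$ as a mirror image of the gradient, an idea from the Fenchel-game view of acceleration \cite{WA}.

\begin{lemma}\label{lm:identity}
Under (A1) and (A2), for $0\le s\le t$,
\begin{align}\label{eq:identity}
\cE(t)+\int_s^tq(w,u)=\cE(s)+(1-\theta)\int_s^tG(w,u),
\end{align}
where both sides may be infinite.
\end{lemma}
\begin{proof}
If $m\equiv0$, then $\dot\cE=\ip uw$ and $G=q+\ip uw$, which gives the claim. Otherwise, $y=p/m$ and $\cE$ are locally absolutely continuous on $(0,\infty)$. By (A1), $f(y)+\ip uy=-f^*(-u)$, and so
\begin{align*}
\dot\cE&=\ip zu+\theta f(y)-\ip u{\dot p-\theta y}\\
&=(1-\theta)\ip uw-\theta f^*(-u)\\
&=(1-\theta)G(w,u)-q(w,u).
\end{align*}
This proves \eqref{eq:identity} for $s>0$. The energy is continuous at $0$, because $y$ is continuous there if $m_0>0$ and is bounded there in any case. Now let $s\downarrow0$.
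\end{proof}

The second lemma disposes of the final-time term in \eqref{eq:identity}. It assumes neither that $x$ is bounded nor that $z$ converges.

\begin{lemma}\label{lm:trans}
Assume (C) or (S). Then $\cE(t)\to0$ along every admissible control with $J<\infty$.
\end{lemma}
\begin{proof}
By \eqref{eq:identity},
\begin{align}\label{eq:almost}
\cE(t)\ge\cE(s)-\int_s^\infty q,\qquad t\ge s.
\end{align}
Hence $\cE(t)$ has a limit $\cE_\infty\in[0,\infty]$. The functions $f(w)$ and $f^*(-u)$ are integrable. Applying \eqref{eq:coercive} to $w$ and to $y$, using (A3), and letting $\delta\downarrow0$, we get
\begin{align}\label{eq:small}
\int_0^T|w|\dif t=o(T),\qquad\int_0^T|p|\dif t=o(T^2).
\end{align}

\textit{An averaged bound.} Let
\begin{align*}
[a]_T:=\frac2{T^2}\int_0^T(T-t)a(t)\dif t.
\end{align*}
This is an average against a probability density, and integration by parts gives
\begin{align}\label{eq:parts}
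[\dot a]_T=\frac2{T^2}\int_0^Ta\dif t-\frac2Ta(0).
\end{align}
Since $z=\dot p+(1-\theta)w$, it follows from \eqref{eq:small} and \eqref{eq:parts} that $[z]_T\to0$. Jensen's inequality and lower semicontinuity then give
\begin{align}\label{eq:jensen}
\liminf_{T\to\infty}\,[\varphi(z)]_T\ge\varphi(0)=0.
\end{align}
Next, $V(x)=\ip xz-\varphi(z)$ and $\ip up=-mf(y)-mf^*(-u)$. Consequently,
\begin{align*}
\cE={}&\frac{\mathrm d}{\mathrm dt}\ip xp+(1-\theta)\ip xw-\varphi(z)\\
&+2mf(y)+mf^*(-u).
\end{align*}
The averages of the last two terms tend to zero, by (A3) and \eqref{eq:kron} respectively. Using \eqref{eq:parts} and \eqref{eq:jensen}, we obtain
\begin{align}\label{eq:virial}
[\cE]_T\le\frac2{T^2}\int_0^T\!\ip xp_++\frac2T\int_0^T\!\ip xw_++o(1).
\end{align}

\textit{The case (C).} Put
\begin{align*}
N(x):=\sup_{v\in\sX\setminus\{0\}}\frac{\ip xv_+}{|v|},\quad M(T):=1+\sup_{t\le T}N(x(t)),
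\end{align*}
with $N=0$ if $\sX=\{0\}$. The Fenchel--Young inequality at $rv/|v|$ and (C) give $N(x)\le C(1+V(x))$. Since $V(x(t))\le\cE(t)\le\cE(T)+J$ for $t\le T$, we have
\begin{align}\label{eq:M}
M(T)\le C(1+\cE(T)).
\end{align}
On the other hand, $N(x)\le|x|$ and \eqref{eq:coercive} give $M(T)=O(T)$. There are therefore times $T_k\to\infty$ with $M(2T_k)\le4M(T_k)$, as otherwise $M$ would grow at least quadratically.

Because $p\in m\sX$ and $w\in\sX$, \eqref{eq:small} and \eqref{eq:virial} imply $[\cE]_T\le o(1)M(T)$. The interval $[T_k,2T_k]$ has weight $1/4$ in $[\,\cdot\,]_{2T_k}$. By \eqref{eq:almost} and \eqref{eq:M},
\begin{align*}
\tfrac14\cE(T_k)-o(1)\le[\cE]_{2T_k}\le o(1)\,(1+\cE(T_k)).
\end{align*}
Thus $\cE(T_k)\to0$, and $\cE_\infty=0$.

\textit{The case (S).} For $v\in\sX$ with $|v|\le r$,
\begin{align*}
\lambda\ip uv\le f^*(-u)+f(-\lambda v)\le f^*(-u)+f(v).
\end{align*}
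If $|v|>r$, apply this to $rv/|v|$ and use convexity. For all $v\in\sX$, then,
\begin{align*}
\lambda\ip uv\le(1+|v|/r)f^*(-u)+f(v).
\end{align*}
Given $\delta>0$, choose $t_0$ with $\int_{t_0}^\infty f^*(-u)\le\lambda\delta$. Integrating from $t_0$, and using the boundedness of $x$ on $[0,t_0]$, we find
\begin{align*}
\ip{x(t)}v\le\delta+C_\delta|v|+tf(v)/\lambda,\qquad t\ge0,\ v\in\sX.
\end{align*}
Use this in \eqref{eq:virial} with $v=y(t)$ and $v=w(t)$. The terms containing $C_\delta$ tend to zero by \eqref{eq:small}. Those containing $tf(y)$ and $tf(w)$ do so by (A3) and \eqref{eq:kron}. Hence $\cE_\infty=\lim[\cE]_T\le3\delta$, and $\delta$ was arbitrary.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (C) or (S). For all $m_0\ge0$, $\theta\in[0,1)$, $x_0\in\R^n$, and $y_0\in\sX$, the following hold.
\begin{enumerate}
\item Every admissible control satisfies
\begin{align}\label{eq:exact}
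J=\cE(0)+(1-\theta)\int_0^\infty G(w,u)\dif t.
\end{align}
\item The system \eqref{eq:flow} has a continuous solution on $[0,\infty)$ with $x(0)=x_0$ and $m_0y(0)=m_0y_0$. Every such solution gives an optimal control, and
\begin{align*}
\min J=V(x_0)+m_0\{f(y_0)-f(\bar y)\}.
\end{align*}
If $m\equiv0$ or $f$ is strictly convex, every optimal $u$ arises in this way, up to a null set of times.
\item Along every such solution, $\cE$ is nonincreasing, $\cE(t)\to0$, and $y(t)\to\bar y$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $s=0$ in \eqref{eq:identity} and let $t\to\infty$. If $J<\infty$, Lemma~\ref{lm:trans} gives \eqref{eq:exact}. If $J=\infty$, both sides of \eqref{eq:exact} are infinite because $\cE\ge0$. This proves 1).

For continuous $z$, the equation $m\dot y+y=z$ has exactly one continuous solution with $m_0y(0)=m_0y_0$. It is $y=z$ if $m\equiv0$, it is $y(t)=\int_0^1z(ts^\theta)\dif s$ if $m_0=0<\theta$, and it is given by variation of constants if $m_0>0$. In each case $y(t)$ is an average of $y_0$ and the values $z(s)$, $s\le t$. So $y(t)\in\sX$, and the map $z\mapsto y$ is nonexpansive in the uniform norm. Schauder's theorem, applied to $x\mapsto x_0-\int_0^{\,\cdot}\nabla f(y)$ as in the proof of Peano's theorem, gives a local solution of \eqref{eq:flow}.

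Along any solution, $\dot p=z-(1-\theta)y$. Thus $w=y$ and $G(w,u)=0$, and Lemma~\ref{lm:identity} yields
\begin{align}\label{eq:closed}
\cE(t)+\int_0^t\{(1-\theta)f(y)+f^*(-u)\}\dif s=\cE(0).
\end{align}
By \eqref{eq:coercive}, $x$ is bounded on bounded intervals. So are $z$ and $y$, and the solution extends to $[0,\infty)$. Since $f(y)$ is integrable, (A3) follows from \eqref{eq:kron}. The solution is therefore admissible, and it is optimal by \eqref{eq:exact}.

Conversely, an optimal control has $u=-\nabla f(w)$ a.e. If $m\equiv0$, this is \eqref{eq:flow}. If $m\not\equiv0$ and $f$ is strictly convex, (A1) forces $w=y$ a.e., which is the second equation of \eqref{eq:flow}. This proves 2).

The claims about $\cE$ in 3) follow from \eqref{eq:closed} and Lemma~\ref{lm:trans}. By \eqref{eq:coercive}, it remains to show that $f(y(t))\to0$. If $m\not\equiv0$, this follows from $mf(y)\le\cE$.

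For $m\equiv0$ we give an argument that uses neither (C) nor (S). Fix $s$ and put $v=y(s)$. The function $\varphi^*(x(t))+\varphi(v)-\ip{x(t)}v$ is nonnegative and vanishes at $t=s$. Its derivative is at most $f(v)-f(y(t))$. Hence
\begin{align*}
\int_s^t\{f(y(\tau))-f(y(s))\}\dif\tau\le0,\qquad t\ge s.
\end{align*}
If $f(y(t))>f(y(s'))$ for some $s'<t$, this inequality fails at the last $s<t$ with $f(y(s))=f(y(s'))$. So $f(y)$ is nonincreasing. Being integrable, it tends to zero.
\end{proof}

In the setting of \cite{TRRB}, the convergence $y(t)\to\bar y$ is equivalent to $x(t)\to\nabla\varphi(\bar y)$. Their Theorem~1 is thus contained in Lemma~\ref{lm:identity} and Theorem~\ref{thm:main} with $m\equiv0$ and $\sX=\R^n$.

\subsection{The role of the constraint set}

Conditions (C) and (S) cannot both be dropped. In this subsection, a control for $m\equiv0$ is called \textit{stabilizing} if $z(t)\to\bar y$. We have just seen that mirror descent is always stabilizing, and by \eqref{eq:closed} its cost is always at most $V(x_0)$.

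\begin{theorem}\label{thm:polytope}
Let $\sX$ be compact with nonempty interior. Let $\varphi$ be of Legendre type, finite on $\sX$, and $C^2$ with positive definite Hessian in the interior.
\begin{enumerate}
\item If $\sX$ is a polytope, the conclusions of Theorem~\ref{thm:main} hold for every convex $C^1$ objective with a unique minimizer on $\sX$.
\item Suppose that $\sX$ is not a polytope, and let $m\equiv0$ and $0<\delta<1$. There are a strictly convex, superlinear $f$ with Lipschitz gradient, a state $x_0$ with $V(x_0)=1$, and a stabilizing control from $x_0$ with $J<\delta$. For this $f$, and for a set of initial states of positive Lebesgue measure, some stabilizing control costs strictly less than mirror descent.
\end{enumerate}
\end{theorem}

The closest result is due to Pauwels \cite{Pauwels}. For continuous Legendre potentials on a convex body, he shows that $z_k\to v$ always implies $D_\varphi(v,z_k)\to0$ if and only if the body is a polytope. We use his observation that the divergence blows up at the far end of a chord. A sequence of points is not enough for our purpose: we need a curve, and an objective that makes it cheap to follow. We also use a theorem of Klee \cite{Klee}: a convex body of dimension at least two is a polytope if all its two-dimensional sections through a fixed interior point are polygons.

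\begin{proof}
Part 1) holds because (C) is satisfied. We prove 2) in four steps.

\textit{Step 1: Short chords.} By Klee's theorem, some plane through an interior point cuts $\sX$ in a set $\Pi$ with infinitely many extreme points. Place the origin at an accumulation point of these, and normalize $\varphi(0)=0$. The origin will be the minimizer, so $V=\varphi^*$.

In the plane, let $e_\omega$ be the unit vector at angle $\omega$, and put $e_\omega^\perp=e_{\omega+\pi/2}$. The rays from the origin that meet the relative interior of $\Pi$ have angles in an interval $(0,\beta)$ with $\beta\le\pi$. Each cuts out a chord of length $\rho(\omega)$, whose inner points are interior to $\sX$ and whose far end is on the boundary of $\sX$.

Extreme points accumulate at the origin, and each ray contains at most one nonzero extreme point. Hence $\inf\rho=0$. If both rays $\omega=0$ and $\omega=\beta$ contained nonzero points of $\Pi$, convexity would bound $\rho$ away from zero. We may therefore assume that the ray $\omega=0$ meets $\Pi$ only at the origin. By compactness, $\rho(\omega)\to0$ as $\omega\downarrow0$.

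\textit{Step 2: A level curve of $V$.} Fix $\omega$ and let $a(r)=\varphi(re_\omega)$, which is convex and continuous on $[0,\rho(\omega)]$. Then $D_\varphi(0,re_\omega)=ra'(r)-a(r)$ has derivative $ra''(r)>0$. It tends to zero as $r\downarrow0$, being at most $a(2r)-2a(r)$. It tends to infinity as $r\uparrow\rho(\omega)$, because $a'(r)\to\infty$ by essential smoothness \cite[Lemma~26.2]{Rock}. So it equals $1$ at a unique $r(\omega)$, which is $C^1$ by the implicit function theorem.

Put $\gamma(\omega)=r(\omega)e_\omega$ and $\xi(\omega)=\nabla\varphi(\gamma(\omega))$. The curve $\gamma$ extends continuously by $\gamma(0)=0$. Differentiating $V(\xi)=1$ gives $\ip{\xi'}{e_\omega}=0$. It follows that
\begin{align*}
r(\omega)\ip{\xi'}{e_\omega^\perp}=\ip{\xi'}{\gamma'}=\ip{\nabla^2\varphi(\gamma)\gamma'}{\gamma'}>0.
\end{align*}
Hence $\ip{\xi'(\omega)}{\gamma(\nu)}\le0$ for $0\le\nu\le\omega$. The continuous function
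\begin{align*}
\sigma(\tilde\omega,\omega):=\max_{0\le\nu\le\tilde\omega}\ip{\xi'(\omega)}{\gamma(\nu)}
\end{align*}
therefore vanishes when $\tilde\omega=\omega$. By uniform continuity on compact sets, we can choose $\beta>\omega_0>\omega_1>\cdots\to0$ with
\begin{align}\label{eq:mesh}
\sigma(\omega_k,\omega)\le\frac\delta{2\pi},\qquad\omega_{k+1}\le\omega\le\omega_k.
\end{align}

\textit{Step 3: The objective and the control.} Let $K_k$ be the convex hull of $\gamma([0,\omega_k])$, and let $r_k=\max_{v\in K_k}|v|$, so that $r_k\to0$. Let $\ell_k>0$ be the length of $\xi$ on $[\omega_{k+1},\omega_k]$. Choose $0<\eta_k\le\min\{\frac12,\ell_k\}$ with
\begin{align}\label{eq:eta}
(4r_0^2+\tfrac14)\sum_k\ell_k\eta_k<\delta/2.
\end{align}
Set $c_0=1$, $c_{k+1}=\eta_k^2c_k$, and
\begin{align*}
f(v):=\sum_{k\ge0}c_k\big\{\operatorname{dist}(v,K_k)^2+(|v|-r_k)_+^2\big\}.
\end{align*}
Each term in braces is convex, lies between $0$ and $2|v|^2$, and has a $4$-Lipschitz gradient. The function $(|v|-r_k)_+^2$ has positive definite Hessian for $|v|>r_k$, so $f$ is not affine on any segment. Thus $f$ is strictly convex and superlinear, has a Lipschitz gradient, and is minimized at $0$.

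On $K_k$ the terms of index at most $k$ vanish, so $f\le4r_0^2\eta_k^2c_k$ there. Also $f\ge c_k\operatorname{dist}(\cdot,K_k)^2$, and taking conjugates gives
\begin{align*}
f^*(g)\le\max_{v\in K_k}\ip gv+\frac{|g|^2}{4c_k}.
\end{align*}
Start at $x_0=\xi(\omega_0)$ and follow $\xi$ with $\omega$ decreasing, at speed $\eta_kc_k$ on the $k$th arc. Each arc takes time at least $1$, and $z(t)\in K_k$ during that time. The control is thus bounded, defined for all time, and stabilizing. Since $-u$ is a positive multiple of $\xi'$, the $k$th arc costs at most
\begin{align*}
\int_{\omega_{k+1}}^{\omega_k}\sigma(\omega_k,\omega)\dif\omega+\frac{\ell_k}{\eta_kc_k}(4r_0^2+\tfrac14)\eta_k^2c_k.
\end{align*}
Summing and using \eqref{eq:mesh} and \eqref{eq:eta} gives $J<\delta$.

\textit{Step 4: Mirror descent is not optimal.} Let $U(x)$ be the infimum of $J$ over stabilizing controls from $x$. Then $0\le U\le V$. The cost $q$ is finite and continuous, so joining nearby states at unit speed shows that $U$ is locally Lipschitz.

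Suppose that mirror descent attains $U(x)$ for almost every $x$. Take such an $x$ at which $U$ is differentiable, and let $z=\nabla V(x)$. Using a constant control $u$ for a short time shows that
\begin{align*}
f(z)+f^*(-u)+\ip{\nabla U(x)}u\ge0,\qquad u\in\R^n.
\end{align*}
Along mirror descent we have $U(x)\ge\int_0^tq+U(x(t))$, so equality holds at $u=-\nabla f(z)$. This $u$ therefore minimizes the left side, which gives $\nabla U(x)\in\partial f^*(\nabla f(z))=\{z\}$.

By Rademacher's theorem, $\nabla U=\nabla V$ almost everywhere, so $V-U$ is constant. The constant is zero because $0\le V-U\le V$ and $\inf V=0$. This contradicts $U(x_0)<\delta<V(x_0)$.
\end{proof}

\subsection{Quantitative estimates}

Assume (C) or (S), and let $m\not\equiv0$. Identity \eqref{eq:exact} shows that nearly optimal controls nearly solve \eqref{eq:flow}. If $f$ is $\mu$-strongly convex, then $G(w,u)\ge\frac\mu2|w-y|^2$, and so
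\begin{align*}
\int_0^\infty|m\dot y+y-\nabla\varphi^*(x)|^2\dif t\le\frac{2(1-\theta)}\mu\,(J-\min J).
\end{align*}
Along \eqref{eq:flow} itself, Theorem~\ref{thm:main} gives
\begin{align*}
f(y(t))-f(\bar y)\le\frac{\cE(t)}{m(t)},\qquad\cE(t)\downarrow0,
\end{align*}
without strong convexity. In the time variable of \eqref{eq:nesterov}, this contains the $O(\tau^{-2})$ bound of \cite{SBC,KBB}. It also gives the rate $o(\tau^{-2})$, which is known in the Euclidean case \cite{May}.

\subsection{A simple example}

Take $\varphi=\frac12|\cdot|^2$, $f(y)=\frac12\ip y{Hy}$ with $H\succ0$, and a constant mass $m>0$. Write $\|v\|^2=\ip v{H^{-1}v}$. Then $y=-H^{-1}\dot x$ and $w=x+mH^{-1}\ddot x$, so
\begin{align*}
J=\frac12\int_0^\infty\big\{\|m\ddot x+Hx\|^2+\|\dot x\|^2\big\}\dif t.
\end{align*}
Given $x(0)$ and $\dot x(0)$, the unique minimizer solves $m\ddot x+\dot x+Hx=0$, and the minimum is $\frac12|x(0)|^2+\frac m2\|\dot x(0)\|^2$. This holds however underdamped the motion is.

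\section{The stochastic problem}

We now take a constant mass $m\ge0$ and add noise of temperature $\eps>0$:
\begin{align}\label{eq:langevin}
\begin{split}
\mathrm dX_t&=-\nabla f(Y_t)\dif t+\sqrt{2\eps}\,S(Z_t)\dif B_t,\\
m\dot Y_t+Y_t&=Z_t:=\nabla\varphi^*(X_t).
\end{split}
\end{align}
Here $B$ is a standard Brownian motion in $\R^n$ and $S=(\nabla^2\varphi)^{1/2}$. For $m=0$ this is mirror Langevin dynamics. For $m>0$ and $\varphi=\frac12|\cdot|^2$, the pair $(Y,\dot Y)$ follows underdamped Langevin dynamics with mass $m$ and unit friction. We make no claim about the invariant law for $m>0$ and other potentials.

\subsection{Some preliminaries}

As in \cite[Sec.~III]{TRRB}, we assume that $\nabla f$ is Lipschitz, that $\varphi$ is $C^2$ and strongly convex on $\R^n$, and that $S$ is Lipschitz. Then $\nabla\varphi^*$ is Lipschitz, and \eqref{eq:langevin} has a unique strong solution.

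With the normalization $\bar y=0$, put $\Gamma(z)=|S(z)z|^2$. We will need the bound
\begin{align}\label{eq:Gamma}
\Gamma(z)\le C(1+|z|)(1+V(x)),\qquad z=\nabla\varphi^*(x).
\end{align}
It is clear for $|z|\le2$. Otherwise write $z=re$ with $|e|=1$ and $r>2$, and let $s(\tau)=|S(\tau e)e|$. Then $V(x)=\int_0^r\tau s(\tau)^2\dif\tau$. For $\tau\in[r-1,r]$ we have $r\le2\tau$ and $s(r)^2\le2s(\tau)^2+C$. Integrating over this interval gives $rs(r)^2\le4V(x)+Cr$. Strong convexity gives $r\le CV(x)$, and \eqref{eq:Gamma} follows since $\Gamma(z)=r^2s(r)^2$.

\subsection{An average-cost optimal control problem}

An admissible control is now a progressively measurable pair $(u_t,Y_t)$, with $u$ locally integrable, together with a continuous adapted solution of
\begin{align*}
\mathrm dX_t=u_t\dif t+\sqrt{2\eps}\,S(Z_t)\dif B_t,\qquad X_0=x_0,
\end{align*}
such that (A1) and (A2) hold almost surely. Nothing is required as $t\to\infty$. Write $P_t=mY_t$, $w_t=Z_t-\dot P_t$, and
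\begin{align*}
\cE_t&:=V(X_t)+m\{f(Y_t)-f(\bar y)\},\\
Q_T&:=\Ex\int_0^Tq(w_t,u_t)\dif t,
\end{align*}
where $q$ is the cost \eqref{eq:cost} with $\theta=0$.

\subsection{The main result}

\begin{theorem}\label{thm:stoch}
Under the assumptions above, the following hold.
\begin{enumerate}
\item For every $m\ge0$ and $T>0$, the minimum of $Q_T+\Ex\cE_T$ is $\cE_0+\eps nT$, and \eqref{eq:langevin} attains it.
\item Suppose that $m=0$, or that $f$ is strongly convex and $\varphi$ is $C^3$. Then
\begin{align*}
\lim_{T\to\infty}\frac1T\inf Q_T=\eps n,
\end{align*}
where the infimum is over all admissible controls. Along \eqref{eq:langevin}, $Q_T/T\to\eps n$. In particular, \eqref{eq:langevin} minimizes $\liminf_{T\to\infty}Q_T/T$.
\end{enumerate}
\end{theorem}

Part 1) with $m=0$ is \cite[Thm.~3]{TRRB}.

\begin{proof}
Since $\nabla^2V(X_t)=S(Z_t)^{-2}$, It\^o's formula and the computation in Lemma~\ref{lm:identity} give
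\begin{align}\label{eq:ito}
\mathrm d\cE_t=\{\eps n+G(w_t,u_t)-q(w_t,u_t)\}\dif t+\mathrm dM_t
\end{align}
whenever $q$ is locally integrable. Here $M$ is a local martingale with quadratic variation $2\eps\int_0^t\Gamma(Z_s)\dif s$. Along \eqref{eq:langevin} we have $G=0$, so localization and $\cE_t\ge0$ yield
\begin{align}\label{eq:upper}
Q_T\le\cE_0+\eps nT.
\end{align}

Now take any control with $Q_T<\infty$. Since $\nabla f$ is Lipschitz, $|u|^2\le Cf^*(-u)$, and so $\Ex\int_0^T|u_t|^2\dif t<\infty$. The diffusion coefficient has linear growth, so Doob's and Gr\"onwall's inequalities give $\Ex\sup_{t\le T}|X_t|^2<\infty$. As $\Gamma(Z_t)^{1/2}\le C(1+|X_t|^2)$, the Burkholder--Davis--Gundy inequality shows that $M$ is a martingale on $[0,T]$. Taking expectations in \eqref{eq:ito} proves 1).

For 2), we first show that
\begin{align}\label{eq:moment}
\Ex\int_0^{T-1}(|Z_t|+|P_t|)\dif t\le C(T+Q_T),\qquad T\ge1,
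\end{align}
with $C$ independent of $T$ and of the control. We may assume $Q_T<\infty$. If $m=0$, then $P=0$ and $Z=w$, so \eqref{eq:moment} follows from \eqref{eq:coercive}.

Let $m>0$. Strong convexity and smoothness of $f$ give
\begin{align*}
|w_t|^2+|u_t|^2+|P_t|^2\le Cq(w_t,u_t).
\end{align*}
The matrix $A=S^{-2}$ is bounded, Lipschitz, and $C^1$. It\^o's formula gives
\begin{align*}
\mathrm dZ_t&=b_t\dif t+\sqrt{2\eps}\,S(Z_t)^{-1}\dif B_t,\\
b_t&=A(Z_t)u_t+\eps(\operatorname{div}A)(Z_t),
\end{align*}
so $|b_t|\le C(1+|u_t|)$. Let $\chi(t)=\min\{1,T-t\}^2$, which satisfies $|\dot\chi|\le2\sqrt\chi$. By Young's inequality, the drift of $\chi\ip ZP$ satisfies
\begin{align*}
&\chi\{|Z|^2-\ip Zw+\ip bP\}+\dot\chi\ip ZP\\
&\qquad\ge\tfrac12\chi|Z|^2-C(1+q).
\end{align*}
The martingale part is square integrable, since $S^{-1}$ is bounded and $|P|^2\le Cq$. As $\chi(T)=0$, we get $\Ex\int_0^T\chi|Z|^2\dif t\le C(T+Q_T)$. This proves \eqref{eq:moment}.

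Fix $\delta>0$. The energy is a continuous function of $(Z_t,P_t)$, so there is an $R$ such that
\begin{align*}
\mathbf 1_{\{\cE_t>R\}}\le\delta(|Z_t|+|P_t|).
\end{align*}
Choose a $C^2$ function $\psi$ on $[0,\infty)$ with $\psi(s)=s$ on $[0,R]$, with $\psi$ eventually constant, and with
\begin{align*}
0\le\psi'\le1,\qquad|\psi''(s)|\le\frac\delta{1+s}.
\end{align*}
This is possible because $1/(1+s)$ is not integrable. By \eqref{eq:ito} and \eqref{eq:Gamma}, the drift of $\psi(\cE_t)$ satisfies
\begin{align*}
&\psi'(\cE_t)(\eps n+G-q)+\eps\psi''(\cE_t)\Gamma(Z_t)\\
&\qquad\ge\eps n-q-C\delta(1+|Z_t|+|P_t|).
\end{align*}
The martingale part has a bounded integrand, because $Z_t$ is bounded wherever $\psi'(\cE_t)\ne0$. Integrate up to $T-1$, take expectations, and use \eqref{eq:moment}:
\begin{align*}
\sup\psi\ge\eps n(T-1)-Q_T-C\delta(T+Q_T).
\end{align*}
Neither $\psi$ nor $C$ depends on $T$ or on the control, and $C$ does not depend on $\delta$. Therefore
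\begin{align*}
\liminf_{T\to\infty}\frac1T\inf Q_T\ge\frac{\eps n-C\delta}{1+C\delta}.
\end{align*}
Letting $\delta\downarrow0$ and comparing with \eqref{eq:upper} proves 2).
\end{proof}

\section{Conclusion and future directions}

Mirror descent, the heavy ball, and Nesterov's flow with $\alpha>3$ are global minimizers for one family of nonnegative infinite-horizon costs. This answers the heavy-ball question of \cite{TRRB} in continuous time. For the potentials of Theorem~\ref{thm:polytope}, polytopes are exactly the compact constraint sets on which the principle holds for every objective.

Two cases are left open. At $\alpha=3$, that is, $\theta=1$, the first term of \eqref{eq:cost} loses its weight and $w$ is undefined, so our construction says nothing about $\alpha\le3$. We also do not know whether the average-cost result for $m>0$ holds without strong convexity of $f$.

\end{document}
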